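# Optimal Moment Bounds for the Randomly Shifted Mixture Gradient in Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many derivative-free algorithms replace the gradient by the vector of central differences along the $N$ coordinates, called the mixture gradient. The analysis of AsySZO+ (Gu et al., 2018) depends on two constants of this vector: its ratio to the true gradient and its Lipschitz constant. Pointwise, the first can be infinite and the second can grow like $\sqrt N$. We determine how far both can be reduced by shifting the evaluation point at random, using a distribution chosen independently of the function. For every moment $p\ge2$ and every choice of difference increments, we find the optimal worst-case constants up to universal factors. The lower bound holds for every shift distribution, and a logistic shift attains it. The optimal order is $\min\{p,\sqrt N\}$ for equal increments. It is $\min\{p,\sqrt p\,(N/K)^{1/4},\sqrt N\}$ for the best increments occupying at most $K\le N$ dyadic scales. We also bound the high-probability error of the mini-batch variance-reduction term when all coordinates are evaluated, with a matching lower bound for nearby points.

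## 1. Introduction

Zeroth-order methods are used when an objective can be evaluated but not differentiated. Coordinate differences are especially convenient on shared memory machines, since a thread can estimate and update a few coordinates at a time. Lian et al. (2016) analyzed an asynchronous method of this type. Gu et al. (2018) added variance reduction and mini-batches to obtain AsySZO+, and Liu et al. (2018) and Ji et al. (2019) studied sequential methods with the same estimator.

However, each coordinate of this estimator averages a partial derivative over a different segment. The resulting *mixture gradient* need not inherit the size or smoothness of the true gradient. Gu et al. therefore introduce a constant $\widehat L$ comparing the two gradients (their Assumption 3), and a Lipschitz constant $\widetilde L$ for the mixture gradient (their Lemma 1). Their steplength condition and convergence bound depend on these constants. For $L$-smooth functions they prove $\widetilde L\le NL$. Flokas et al. (2019) give $\sqrt NL$ for forward differences, and the same bound holds for central differences.

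A natural way to avoid the worst case is to perturb the evaluation point. Lee et al. (2018) and van Apeldoorn et al. (2020) use central differences at a random point to obtain approximate subgradients of convex functions. Wang et al. (2026) bound the second moment of a coordinate-wise estimator with Gaussian perturbations. In harmonic analysis, there are dimension-free $L^p$ bounds for discrete Riesz transforms (Lust-Piquard, 2004) and for multipliers associated with jump processes (Bañuelos & Bogdan, 2007). We know of no earlier result identifying the best perturbation for the mixture gradient, or the sharp dependence on the moment and the increments.

*Table 1.* Lipschitz constant of the coordinate difference estimator for $L$-smooth functions. The last three rows concern the $p$-th moment, $p\ge2$, and omit universal factors. The first row also assumes an $L_0$-Lipschitz function.

| Reference | Shift | Increments $\mu_j$ | Upper bound | Matching lower bound for every shift |
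|---|---|---|---|---|
| Gu et al. (2018) | None | Arbitrary | $\min\{NL,\sum_jL_0/\mu_j\}$ | No |
| Flokas et al. (2019) | None | Equal | $\sqrt NL$ | No |
| Theorem 1 | Logistic | Equal | $L\min\{p,\sqrt N\}$ | Yes |
| Theorem 1 | Logistic | $2^{-j}$ | $L\min\{\sqrt p,\sqrt N\}$ | Yes |
| Theorem 1 | Logistic | Arbitrary | $L\Lambda_p$, see (4) | Yes |

We answer both questions, as summarized in Table 1. Given any shift distribution, we construct a smooth non-convex function whose mixture gradient varies rapidly with substantial probability. The construction uses the "spherical cubes" of Kindler et al. (2008) and Alon & Klartag (2009). We then show that one logistic shift matches this lower bound for all moments at once. The freedom to choose a different increment in each coordinate, which AsySZO+ allows, turns out to change the answer.

These results concern the estimator and the constants in its analysis. We do not claim a new iteration bound, or an oracle lower bound of the kind proved by Xia & Yuan (2026).

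**Notations.**

- $e_j$ is the $j$-th coordinate vector, and $\|\cdot\|$ is the Euclidean norm.
- $\mu=(\mu_1,\dots,\mu_N)$ is the vector of positive increments.
- $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ for a random vector $X$.
- $c$ and $C$ are positive universal constants that may change between occurrences. We write $A\asymp B$ if $cB\le A\le CB$.

**Organization.** Section 2 introduces the shifted estimator. Section 3 states the matching bounds, and Section 4 concludes. The Appendix contains the proofs.

## 2. Randomly Shifted Mixture Gradient

We begin with the optimization problem and the role of the two constants in AsySZO+. We then explain the limits of pointwise bounds and introduce the shift.

### 2.1. Problem Statement

The objective is $\frac1l\sum_{i=1}^lf_i(x)$, where the components $f_i:\mathbb R^N\to\mathbb R$ are smooth and may be non-convex. The mixture gradient of a function $f$ is $Gf=(G_1f,\dots,G_Nf)$, where

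$$G_jf(x)=\frac{f(x+\mu_je_j)-f(x-\mu_je_j)}{2\mu_j}=\frac1{2\mu_j}\int_{-\mu_j}^{\mu_j}\partial_jf(x+re_j)\,dr. \tag{1}$$

### 2.2. Brief Review of AsySZO+

AsySZO+ stores a snapshot $y$ and the mixture gradient of the objective at $y$. A thread reads a point $x$ and samples $b$ components. It corrects the stored vector by the average of $Gf_i(x)-Gf_i(y)$ over the sample, and updates a random set of coordinates. The analysis uses

$$\|Gf_i(x)\|\le\widehat L\|\nabla f_i(x)\|,\qquad \|Gf_i(x)-Gf_i(y)\|\le\widetilde L\|x-y\|. \tag{2}$$

After $T$ iterations, its bound has a term proportional to $\widetilde L/(bT)$ and a residual term proportional to $L^2\|\mu\|^2$.

### 2.3. Limits of Pointwise Constants

Smoothness does not imply the first inequality in (2). For $f(x)=\tanh^3x_1$ we have $\nabla f(0)=0$ and $G_1f(0)>0$, whatever the increments.

For an $L$-smooth function, (1) shows that each $G_jf$ is $L$-Lipschitz. The second inequality therefore holds with $\widetilde L=\sqrt NL$. Remark 3 shows that this order is attained.

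### 2.4. The Shifted Estimator

A *shift distribution* is any probability measure $\nu$ on $\mathbb R^N$, chosen before the function. It need not be a product measure. We replace $Gf(x)$ by $Gf(x+z)$ with $z\sim\nu$, which uses the same number of evaluations. When all coordinates are evaluated, the mini-batch correction becomes

$$V=\frac1b\sum_{a=1}^b\big(Gf_{i_a}(x+z_a)-Gf_{i_a}(y+z_a)\big). \tag{3}$$

Here the $i_a$ are uniform on $\{1,\dots,l\}$, the $z_a$ have law $\nu$, and all are independent.

The *logistic shift* $\nu_\mu$ has density
$$\prod_{j=1}^N\frac1{4\mu_j\cosh^2(z_j/2\mu_j)}.$$
It satisfies $\mathbb E\|z\|^2=\pi^2\|\mu\|^2/3$. For $L$-smooth $f$, (1) gives $\|Gf-\nabla f\|\le L\|\mu\|/2$, and hence
$$\|\mathbb EGf(x+z)-\nabla f(x)\|\le3L\|\mu\|.$$
Thus the logistic shift preserves the order of the usual bias bound.

## 3. Optimal Moment Bounds

We first define the moment versions of (2). Next we describe the two main difficulties and the lemmas that resolve them. The main theorems follow.

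### 3.1. Smoothness and Moment Constants

A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

**Definition 1 (Moment constants).** Let $2\le p<\infty$ and $z\sim\nu$. Let $\widehat L_p(\nu)$ be the least constant, possibly infinite, such that
$$\|Gf(x+z)\|_p\le\widehat L_p(\nu)\,\|\nabla f(x+z)\|_p$$
for all $x$ and all continuously differentiable Lipschitz $f$. Let $\widetilde L_p(\nu)$ be the least constant such that
$$\|Gf(x+z)-Gf(y+z)\|_p\le\widetilde L_p(\nu)\,\|x-y\|$$
for all $x,y$ and all $L$-smooth $f$.

The gradient of $f(x+\cdot)-f(y+\cdot)$ has norm at most $L\|x-y\|$. Therefore $\widetilde L_p(\nu)\le L\widehat L_p(\nu)$.

**Definition 2 (Increment profile).** For $s\in\mathbb Z$, the $s$-th *octave* is $\{j:2^s\le\mu_j<2^{s+1}\}$. Let $n_s$ be its size. For $u\ge1$, put

$$\Lambda_u=\max\Big\{\Big(\sum_s\alpha_s^2\Big)^{1/2}:\ 0\le\alpha_s\le\sqrt{n_s},\ \ \sum_s\alpha_s\le u\Big\}. \tag{4}$$

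We have $\Lambda_1=1$. Rescaling a feasible vector gives

$$\Lambda_u\le\Lambda_{u'}\le(u'/u)\Lambda_u\qquad(1\le u\le u'). \tag{5}$$

### 3.2. Difficulties for the Analysis

#### 3.2.1. Averaging along Different Axes

For the logistic shift and $p=2$, Jensen's inequality in (1) gives a dimension-free bound. That argument applies to every vector field, and no such argument can work for $p>2$.

To see this, take $\mu_j=1$ and $Q=[-\frac14,\frac14]^N$. Let the $j$-th component of a field be the indicator of $Q+\frac34e_j$. These sets are disjoint, while every coordinate average is at least $1/8$ on $Q$. Averaging thus increases the $L^p(\nu_\mu)$ norm by a factor of at least $cN^{1/2-1/p}$.

The proof of the next lemma uses the symmetry of the Hessian to exclude this behavior for gradients.

**Lemma 1 (Upper bound).** *Let $J$ contain at most $n\ge1$ coordinates from each octave, and write $G^Jf=(G_jf)_{j\in J}$. If $z\sim\nu_\mu$, $2\le p<\infty$, and $f$ is continuously differentiable and Lipschitz, then*
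$$\|G^Jf(z)\|_p\le C\min\big\{p,\ \sqrt p\,n^{1/4},\ \sqrt{|J|}\big\}\,\|\nabla f(z)\|_p.$$

#### 3.2.2. Arbitrary Shift Distributions

A lower bound must make many differences large at the same random point. Imposing an independent condition on each of $k$ coordinates gives probability exponentially small in $k$, and so only $\sqrt p$ growth.

We use instead a convex subset of the $k$-dimensional cube whose surface-to-volume ratio is $O(\sqrt k)$. Its random translates make $k$ differences from one octave large with probability $e^{-O(\sqrt k)}$. These exponents add across octaves, which leads to (4).

**Lemma 2 (Hard instance).** *Let $\nu$ be any shift distribution, $u\ge1$, and $0<\|x-y\|\le\min_j\mu_j/40$. There are a set $J$ with $|J|\ge\Lambda_u^2/2$ and a bounded, Lipschitz, $1$-smooth function $f$ such that*
$$\mathbb P_{z\sim\nu}\Big(G_jf(x+z)-G_jf(y+z)\ge c\|x-y\|\ \text{ for all }j\in J\Big)\ge e^{-10u}.$$

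### 3.3. Matching Upper and Lower Bounds

**Theorem 1.** *For every dimension $N$, all positive increments $\mu$, every $2\le p<\infty$, and every shift distribution $\nu$,*
$$c\Lambda_p\le\widetilde L_p(\nu)/L\le\widehat L_p(\nu).$$
*For the logistic shift, $\widehat L_p(\nu_\mu)\le C\Lambda_p$.*

**Remark 1.** Gaussian and uniform shifts have $\widehat L_p=\infty$. Take a smooth, nondecreasing, $1$-Lipschitz function of $x_1$ that vanishes for $x_1\le a$ and is at least $\mu_1/4$ for $x_1\ge a+\mu_1/2$. It gives
$$\widehat L_p(\nu)^p\ge8^{-p}\,\frac{\mathbb P(a-\mu_1/2\le z_1\le a)}{\mathbb P(z_1>a)}.$$
This ratio is unbounded in $a$ for a Gaussian, and for the uniform distribution on a cube or ball.

**Corollary 1.** *Let $1\le K\le N$ be an integer and $2\le p<\infty$. Over all shift distributions and all increments occupying at most $K$ octaves,*
$$\inf\widehat L_p\ \asymp\ \inf\widetilde L_p/L\ \asymp\ \min\big\{p,\ \sqrt p\,(N/K)^{1/4},\ \sqrt N\big\}.$$

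**Remark 2.** Suppose that $\widehat L_p\le A\sqrt p$ for all $p\ge2$, and that $K$ octaves are occupied. Taking $p=2\sqrt{N/K}$ gives $K\ge cN/A^4$. Dimension-free sub-Gaussian moment growth therefore requires $\max_j\mu_j/\min_j\mu_j$ to be exponential in $N$. The choice $\mu_j=2^{-j}$ attains this growth, in analogy with Stein's inequality for conditional expectations (Stein, 1970).

We next turn to the mini-batch correction.

**Theorem 2.** *Let $b\ge1$, $0<\delta\le e^{-3}$ and $u=\log(1/\delta)/b$. Put $\Gamma=\sqrt u$ if $u\le1$, and $\Gamma=\Lambda_u$ otherwise. Let $V$ be as in (3).*

*(i) For the logistic shift, any $L$-smooth components and any fixed $x,y$, with probability at least $1-\delta$,*
$$\|V-\mathbb EV\|\le C\,\Gamma L\|x-y\|.$$

*(ii) For any shift distribution and any $x,y$ with $0<\|x-y\|\le\min_j\mu_j/40$, there is an instance with two $L$-smooth components for which, with probability greater than $\delta$,*
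$$\|V-\mathbb EV\|\ge c\,\Gamma L\|x-y\|.$$

**Remark 3.** The unshifted estimator corresponds to a point mass $\nu$. In that case the event in Lemma 2 has probability one, and taking $u=N$ gives $\widetilde L\ge c\sqrt NL$. With components $\pm Lf$, the variance of $V$ is at least $cNL^2\|x-y\|^2/b$. By Theorem 1, the logistic shift removes this factor $N$.

**Remark 4.** If a thread draws its samples after reading $x$, part (i) applies conditionally on that read, even when the read is inconsistent. Part (ii) needs some restriction on $\|x-y\|$, because $\|Gf(x)-Gf(y)\|\le L\|x-y\|+L\|\mu\|$ always holds.

## 4. Conclusion

For all increments and all moments $p\ge2$, we determined the best worst-case constants that a function-independent random shift can give the mixture gradient. A logistic shift is optimal up to universal factors. With equal increments the constants grow linearly in $p$ until they reach order $\sqrt N$, and spreading the increments over several scales reduces this growth. The functions in Lemma 2 are non-convex, and we leave the convex case open.

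## Appendix A. Proof of Lemma 1

We evolve the function and a dual vector field by the same diffusion, following the bilinear semigroup method of Petermichl & Volberg (2002) and Dragičević & Volberg (2006). The additional ingredients are a weighted estimate for finite differences (Lemma 4) and a separate time cutoff for each coordinate.

Throughout this appendix, $\int$ denotes integration against $\nu_\mu$, and $\iint$ means $\int_0^\infty\!\int\cdot\,d\nu_\mu\,dt$.

### A.1. Preliminaries

Translation by $re_j$ changes the density of $\nu_\mu$ by a factor of at most $e^{|r|/\mu_j}$. Hence (1) gives $\|G_jf\|_p\le2\|\nabla f\|_p$. The triangle inequality in $L^{p/2}$ then proves the bound with $\sqrt{|J|}$.

For the other two bounds we may assume $f\in C_b^\infty$, meaning that $f$ and all its derivatives are bounded. Indeed, mollify $m\tanh(f/m)$ at radius $1/m$. The resulting functions and their gradients converge pointwise to $f$ and $\nabla f$. Their gradients are uniformly bounded, so dominated convergence applies.

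Let $P_t$ be the Markov semigroup generated by
$$\mathcal A=\sum_j\big(\partial_j^2-a_j(x_j)\partial_j\big),\qquad a_j(r)=\mu_j^{-1}\tanh(r/2\mu_j).$$
Note that $0\le a_j'\le1/(2\mu_j^2)$. We use the following standard facts (see Bakry et al., 2014).

- Since the drift is in $C_b^\infty$, $P_t$ preserves $C_b^\infty$, with bounds locally uniform in $t$.
- For $F,H\in C_b^\infty$, $\int F\mathcal AH=-\int\langle\nabla F,\nabla H\rangle$.
- $\|\nabla P_tf\|\le P_t\|\nabla f\|$. Indeed, $a_j'\ge0$ makes the derivative of the stochastic flow diagonal, with entries in $(0,1]$.

Put $q=p/(p-1)\in(1,2]$ and normalize $\|\nabla f\|_p\le1$. By duality, it suffices to bound $\int\langle h,Gf\rangle$ for fields $h\in C_b^\infty$ with $\|h\|_q\le1$ and $h_j=0$ for $j\notin J$. Define
$$w_0=\Big((\varepsilon+\|h\|^2)^{q/2}+(\varepsilon+\|\nabla f\|^2)^{p/2}\Big)^{1/q},$$
with $\varepsilon>0$ small enough that $\int w_0^q\le3$. For a parameter $\kappa\ge1$, set
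$$w=P_tw_0,\qquad v=\nabla P_tf,\qquad \eta=\frac{P_th}{w},\qquad\theta_j=e^{-\kappa t/\mu_j^2}.$$

We have $w_0\ge\|h\|$ and $w_0\ge\|\nabla f\|^{p-1}$. Since $p-1\ge1$, Jensen's inequality gives

$$\|\eta\|\le1,\qquad\|v\|\le w^{q-1}. \tag{6}$$

Also $w\ge\sqrt\varepsilon$. Together with the facts above, this justifies the differentiations and integrations by parts below.

### A.2. Energy Estimates

**Lemma 3.** *Let $m_j(t)=\int w^q\eta_j^2$. Each $m_j$ is nonincreasing, and $\sum_jm_j(0)\le3$. Moreover,*

$$I:=\iint w^{q-2}\|\nabla w\|^2\le3(p-1), \tag{7}$$

$$\iint w^q\sum_j\|\nabla\eta_j\|^2\le9, \tag{8}$$

$$\iint w^{2-q}\sum_j\theta_j\Big(\|\nabla v_j\|^2+\frac{\kappa v_j^2}{\mu_j^2}\Big)\le15p. \tag{9}$$

*Proof.* Integrating
$$\frac d{dt}\int w^q=-q(q-1)\int w^{q-2}\|\nabla w\|^2$$
gives (7), since $1/(q-1)=p-1$. The bound on $\sum_jm_j(0)$ follows from (6).

Write $A_j=w\nabla\eta_j$ and $B_j=\eta_j\nabla w$, so that $\nabla P_th_j=A_j+B_j$. Differentiating $m_j=\int(P_th_j)^2w^{q-2}$ and integrating by parts gives
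$$\begin{aligned}
-m_j'&=\int w^{q-2}\Big(2\|A_j+B_j\|^2+4(q-2)\langle A_j+B_j,B_j\rangle+(q-2)(q-3)\|B_j\|^2\Big)\\
&=\int w^{q-2}\Big(2\|A_j+(q-1)B_j\|^2+(q-1)(2-q)\|B_j\|^2\Big)\ge0.
\end{aligned}$$
Now use
$$\|A_j\|^2\le2\|A_j+(q-1)B_j\|^2+2(q-1)^2\|B_j\|^2,\qquad\sum_j\|B_j\|^2\le\|\nabla w\|^2.$$
The left side of (8) is therefore at most $3+2(q-1)^2I\le9$.

For (9), put $\beta=2-q\in[0,1)$ and
$$S=\sum_j\theta_jv_j^2,\qquad Q=\sum_j\theta_j\|\nabla v_j\|^2,\qquad H=\kappa\sum_j\theta_jv_j^2/\mu_j^2.$$
Since $(\partial_t-\mathcal A)v_j=-a_j'v_j$, we have $(\partial_t-\mathcal A)S\le-2Q-H$. Integration by parts yields
$$\frac d{dt}\int w^\beta S\le\beta(1-\beta)\int w^{\beta-2}S\|\nabla w\|^2-2\beta\int w^{\beta-1}\langle\nabla w,\nabla S\rangle-\int w^\beta(2Q+H).$$
Because $\|\nabla S\|\le2\sqrt{SQ}$, the middle term is at most
$$\int w^\beta Q+4\int w^{\beta-2}S\|\nabla w\|^2.$$
By (6), $w^\beta S\le w^q$. Integrating in time gives $\iint w^\beta(Q+H)\le3+5I\le15p$. ∎

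### A.3. Weighted Finite Differences

For a scalar or vector function $F$, define
$$\operatorname{osc}_jF(x)=\mu_j^{-1}\max_{|r|\le\mu_j}\|F(x+re_j)-F(x)\|.$$
Cauchy–Schwarz and the translation bound for the density give

$$\int(\operatorname{osc}_jF)^2\le\frac1{\mu_j}\int_{-\mu_j}^{\mu_j}e^{|r|/\mu_j}dr\int\|\partial_jF\|^2\le4\int\|\partial_jF\|^2. \tag{10}$$

Put $O_j=\operatorname{osc}_jv$ and
$$D_j(x)=\mu_j^{-1}\max_{|r|\le\mu_j}\big(w(x+re_j)^{q-1}-w(x)^{q-1}\big)\ge0.$$

**Lemma 4.** *We have*
$$\iint w^{2-q}\sum_j\theta_jO_j^2\le Cp,\qquad\iint w^{2-q}\sum_jD_j^2\le C/p.$$

*Proof.* Let $\rho=w^{1-q/2}$ and $g=w^{q/2}=w^{q-1}\rho$. For any $x,y$,
$$g(y)-g(x)=w(y)^{q-1}\big(\rho(y)-\rho(x)\big)+\rho(x)\big(w(y)^{q-1}-w(x)^{q-1}\big).$$
The two terms cannot have opposite signs, since $\rho$ and $w^{q-1}$ are nondecreasing functions of $w$. By (6), it follows that
$$\|v(y)\|\,|\rho(y)-\rho(x)|\le|g(y)-g(x)|.$$
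The identity
$$\rho(x)\big(v(y)-v(x)\big)=(\rho v)(y)-(\rho v)(x)-\big(\rho(y)-\rho(x)\big)v(y)$$
now gives $\rho O_j\le\operatorname{osc}_j(\rho v)+\operatorname{osc}_jg$.

Since $v$ is a gradient, $\partial_jv=\nabla v_j$. Together with (6), this gives
$$\|\partial_j(\rho v)\|\le\rho\|\nabla v_j\|+w^{q/2-1}|\partial_jw|,\qquad|\partial_jg|\le w^{q/2-1}|\partial_jw|.$$
The first claim follows from (10), (7), (9) and $\theta_j\le1$.

For the second claim, $w^{q-1}=g^{2/p}$ is a concave function of $g$, with derivative $2/(p\rho)$. Hence $\rho D_j\le(2/p)\operatorname{osc}_jg$. Apply (10) and (7). ∎

### A.4. Completing the Proof

Define
$$\Phi(t)=\sum_j\theta_j\int(P_th_j)(G_jP_tf).$$
Then $\Phi(0)=\int\langle h,Gf\rangle$. The integrals are bounded uniformly in $t$, so $\Phi(t)\to0$ as $t\to\infty$.

The only part of $\mathcal A$ that does not commute with $G_j$ is $a_j\partial_j$. Thus $G_j\mathcal AP_tf=\mathcal AG_jP_tf+R_j$, where
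$$R_j(x)=-\frac{\big(a_j(x_j+\mu_j)-a_j(x_j)\big)v_j(x+\mu_je_j)+\big(a_j(x_j)-a_j(x_j-\mu_j)\big)v_j(x-\mu_je_j)}{2\mu_j}.$$
The bound on $a_j'$ and (1) imply
$$|R_j|\le\frac{|v_j|+\mu_jO_j}{2\mu_j^2},\qquad|G_jP_tf|\le|v_j|+\mu_jO_j.$$
Also $\nabla G_jP_tf=G_jv$, with $G_j$ acting on each component, and $\|G_jv\|\le O_j$. Integration by parts gives
$$-\Phi'=\sum_j\theta_j\int\Big(2\langle w\nabla\eta_j+\eta_j\nabla w,\,G_jv\rangle+w\eta_j\big(\kappa\mu_j^{-2}G_jP_tf-R_j\big)\Big).$$
Therefore $\Phi(0)\le2(T_1+T_2+T_3)$, where
$$\begin{aligned}
T_1&=\iint w\sum_j\frac{\kappa\theta_j}{\mu_j^2}|\eta_j|\big(|v_j|+\mu_jO_j\big),\\
T_2&=\iint w\sum_j\theta_j\|\nabla\eta_j\|O_j,\\
T_3&=\iint\|\nabla w\|\sum_j\theta_j|\eta_j|\,\|G_jv\|.
\end{aligned}$$

Since $\int_0^\infty\kappa\theta_j\mu_j^{-2}dt=1$ and the $m_j$ are nonincreasing,
$$\iint w^q\sum_j\kappa\theta_j\mu_j^{-2}\eta_j^2\le3.$$
Split $w=w^{q/2}w^{1-q/2}$ and apply Cauchy–Schwarz. Lemmas 3 and 4 give
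$$T_1\le C\sqrt{\kappa p},\qquad T_2\le C\sqrt p.$$

We estimate $T_3$ in two ways. First, (6) gives $\sum_j\theta_j|\eta_j|O_j\le(\sum_j\theta_jO_j^2)^{1/2}$. Hence $T_3\le\sqrt I\sqrt{Cp}\le Cp$. Choosing $\kappa=1$ proves the bound $Cp$.

Second, (6) also gives $\|G_jv\|\le w^{q-1}/\mu_j+D_j$. By Cauchy–Schwarz and Lemma 4,
$$T_3\le\sqrt I\,\big(\sqrt\Theta+\sqrt{C/p}\big),\qquad\Theta=\iint w^q\Big(\sum_{j\in J}\frac{\theta_j|\eta_j|}{\mu_j}\Big)^2.$$
Expand the square and use $\int w^q|\eta_i\eta_j|\le(m_i(0)+m_j(0))/2$. Integrating $\theta_i\theta_j$ in time gives
$$\Theta\le\frac1\kappa\sum_{i\in J}m_i(0)\sum_{j\in J}\frac{\mu_i\mu_j}{\mu_i^2+\mu_j^2}.$$
If the octave indices of $i$ and $j$ differ by $d$, the last fraction is at most $2^{1-|d|}$. Each inner sum is thus at most $6n$, and $\Theta\le18n/\kappa$. We conclude that
$$\Phi(0)\le C\big(\sqrt{\kappa p}+\sqrt{pn/\kappa}\big).$$
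Choosing $\kappa=\sqrt n$ completes the proof of Lemma 1. ∎

## Appendix B. Proof of Lemma 2

### B.1. A Large Set with Forbidden Differences

The first step of the next proof is the eigenfunction and level-set argument of Alon & Klartag (2009). The use of random translates follows their work and that of Kindler et al. (2008).

**Lemma 5.** *Let $\mu_1,\dots,\mu_k\ge\sigma>0$, and let $\Delta\subset\mathbb R^k$ consist of all vectors $\mu_je_j$ and $\mu_ie_i+\mu_je_j$, including $i=j$. There is a random Borel set $U\subset\mathbb R^k$ such that:*

*(a) $\mathbb P(z\in U)\ge e^{-8\sqrt k}$ for every $z$;*

*(b) $\|z+d-z'\|\ge\sigma/4$ whenever $z,z'\in U$ and $d\in\Delta$.*

*Proof.* Let $\psi(x)=\prod_j\cos(\pi x_j/2)$ on $[-1,1]^k$, and $\psi=0$ elsewhere. With respect to Lebesgue measure, $\int\|\nabla\psi\|^2=(\pi^2k/4)\int\psi^2$. Cauchy–Schwarz gives
$$\int\|\nabla(\psi^2)\|\le\pi\sqrt k\int\psi^2.$$
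By the coarea formula, some set $E_0=\{\psi^2\ge\lambda\}$ with $0<\lambda<1$ has surface area at most $\pi\sqrt k\operatorname{vol}(E_0)$. It is a convex body, because $\psi$ is log-concave.

Let $B$ be the closed unit ball. By the Brunn–Minkowski inequality, $\log\operatorname{vol}(E_0+rB)$ is concave in $r\ge0$. Its right derivative at zero is at most $\pi\sqrt k$. Therefore
$$\operatorname{vol}(E_0+B)\le e^{\pi\sqrt k}\operatorname{vol}(E_0).$$

Set $E=(\sigma/4)E_0$ and $W=E+\Delta+(\sigma/4)B$. Every point of $W$ has a coordinate at least $\sigma/2$, so $W\cap E=\emptyset$. Since $|\Delta|\le2k^2$,
$$\operatorname{vol}(W)\le M\operatorname{vol}(E),\qquad M=2k^2e^{\pi\sqrt k}.$$

Let $\Pi$ be a Poisson point process of intensity $1/(M\operatorname{vol}(E))$, and put
$$U=(\Pi+E)\setminus(\Pi+W).$$
A point $z$ lies in $U$ exactly when $\Pi$ meets $z-E$ and misses $z-W$. These sets are disjoint, so
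$$\mathbb P(z\in U)\ge(1-e^{-1/M})e^{-1}\ge\frac1{2eM}\ge e^{-8\sqrt k}.$$
The last step uses $k^2\le e^{2\sqrt k}$ and $4e\le e^{2.5}$. This proves (a).

If $z\in U$ and $d\in\Delta$, then $z+d+(\sigma/4)B$ lies in $\Pi+W$ and so misses $U$. This proves (b). ∎

### B.2. Dimension-Free Cutoffs

We use the following result of Lasry & Lions (1986). If $g$ is bounded and $1$-Lipschitz on $\mathbb R^N$, and $r>0$, then
$$\bar g(x)=\sup_y\inf_z\Big(g(z)+\frac{\|z-y\|^2}{2r}-\frac{\|y-x\|^2}{r}\Big)$$
is $1$-Lipschitz and $(2/r)$-smooth, and $g-r/2\le\bar g\le g$.

Given a set $A$, apply this to $g=\min\{r,(2r-\operatorname{dist}(\cdot,A))_+\}$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Then $\chi=\zeta(2\bar g/r)$ has the following properties.

- It equals $1$ within distance $r$ of $A$.
- It vanishes at distance at least $2r$ from $A$.
- It is $(C/r)$-Lipschitz and $(C/r^2)$-smooth.

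We call $\chi$ the $r$-cutoff of $A$. For empty $A$ it is zero.

### B.3. The Hard Function

**Choice of coordinates.** The maximum in (4) is attained at a vertex of the feasible polytope. At a vertex, all but at most one of the $\alpha_s$ belong to $\{0,\sqrt{n_s}\}$. The integers $k_s=\lfloor\alpha_s^2\rfloor$ therefore sum to at least $\Lambda_u^2-1$. If they all vanish, set $k_s=1$ for one nonempty octave instead. In either case,
$$k_s\le n_s,\qquad\sum_s\sqrt{k_s}\le u,\qquad\sum_sk_s\ge\Lambda_u^2/2.$$
From now on, $s$ ranges over the octaves with $k_s\ge1$. Choose a set $J_s$ of $k_s$ coordinates in octave $s$, and let $J=\bigcup_sJ_s$.

**Construction.** Put $\sigma_s=2^s$. Draw sets $U_s\subset\mathbb R^{J_s}$ from Lemma 5 with $\sigma=\sigma_s$. Draw phases $\vartheta_s$ uniformly from $[0,2\pi)$. Make all these choices independently, and define
$$U=\{z\in\mathbb R^N:z_{J_s}\in U_s\text{ for all }s\},$$
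$$A_s=\bigcup_{j\in J_s}(U+\mu_je_j),\qquad Z=\bigcup_{j\in J}(U-\mu_je_j).$$
Projecting onto $J_s$ or $J_{s'}$ and using Lemma 5(b) shows that

$$\operatorname{dist}(A_s,Z)\ge\sigma_s/4,\qquad\operatorname{dist}(A_s,A_{s'})\ge\max\{\sigma_s,\sigma_{s'}\}/4\quad(s\ne s'). \tag{11}$$

By translating the function, we may assume $y=0$. Write $x=\epsilon\omega$ with $\|\omega\|=1$. The hypothesis gives $0<\epsilon\le\sigma_s/20$ for every $s$. Let $\chi_s$ be the $(\sigma_s/20)$-cutoff of $A_s$, and set
$$f_0(\xi)=\sum_s\sigma_s^2\,\chi_s(\xi)\,\sin\Big(\frac{\langle\omega,\xi\rangle}{10\sigma_s}+\vartheta_s\Big).$$
Each summand is bounded, Lipschitz and $C$-smooth. By (11), their supports are at positive distance from one another. Thus $\nabla f_0$ is $C$-Lipschitz near every point, and hence globally.

**Large differences.** Call $z$ *good* if $z\in U$ and, for every $s$,
$$\frac{\langle\omega,z\rangle}{10\sigma_s}+\vartheta_s\in[-\pi/4,\pi/4]\pmod{2\pi}.$$
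Let $z$ be good and $j\in J_s$. By (11), all cutoffs vanish at $z-\mu_je_j$ and at $x+z-\mu_je_j$. At $z+\mu_je_j$ and $x+z+\mu_je_j$, the cutoff $\chi_s$ equals $1$ and the others vanish.

Along the segment between the last two points, the argument of the $s$-th sine stays within $\pi/4+1/5+1/200<\pi/3$ of a multiple of $2\pi$. Its cosine is therefore at least $1/2$, and
$$G_jf_0(x+z)-G_jf_0(z)\ge\frac{\sigma_s^2}{2\mu_j}\cdot\frac{\epsilon}{10\sigma_s}\cdot\frac12\ge\frac{\epsilon}{80}.$$

Every fixed $z$ is good with probability at least
$$\prod_s\tfrac14e^{-8\sqrt{k_s}}\ge e^{-10u}.$$
By Fubini's theorem, there is a realization whose good set has $\nu$-measure at least $e^{-10u}$. Dividing its $f_0$ by a universal constant proves Lemma 2. ∎

## Appendix C. Proofs of the Main Results

### C.1. Proof of Theorem 1

Apply Lemma 2 with $u=p$, and multiply the function by $L$. This gives
$$\widetilde L_p(\nu)\ge cL\sqrt{|J|}\,(e^{-10p})^{1/p}\ge cL\Lambda_p.$$
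The inequality $\widetilde L_p\le L\widehat L_p$ was shown after Definition 1.

For the upper bound, translate $f$ so that $x=0$. Relabel the sizes of the nonempty octaves as $n_1\ge n_2\ge\cdots$. If $\sqrt{n_1}\ge p$, then $\Lambda_p=p$. If $\sum_s\sqrt{n_s}\le p$, then $\Lambda_p=\sqrt N$. Lemma 1 covers both cases.

Otherwise, let $m\ge1$ be maximal with $\sum_{s\le m}\sqrt{n_s}\le p$. Since $n_{m+1}\le n_m$, this sum exceeds $p/2$. Hence
$$\Lambda_p^2\ge\sum_{s\le m}n_s\ge\frac p2\sqrt{n_{m+1}}.$$
Apply the $\sqrt{|J|}$ bound of Lemma 1 to the first $m$ octaves. Apply its $\sqrt p\,n^{1/4}$ bound, with $n=n_{m+1}$, to the others. Both constants are at most $C\Lambda_p$. ∎

### C.2. Proof of Corollary 1

By Theorem 1, it suffices to minimize $\Lambda_p$. We always have
$$\Lambda_p\le\min\{p,\sqrt N\},\qquad\Lambda_p^2\le p\max_s\sqrt{n_s}.$$
Spreading the coordinates as evenly as possible over $K$ octaves gives $n_s\le2N/K$, which proves the upper bound.

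Conversely, the octaves with $n_s\ge N/(2K)$ contain at least $N/2$ coordinates. Set $\alpha_s=\sqrt{n_s}$ on these octaves in turn, stopping with a possibly partial entry if the sum reaches $p$. There are three cases.

- If the sum never reaches $p$, then $\Lambda_p^2\ge N/2$.
- If it does and the last entry is at least $p/2$, then $\Lambda_p\ge p/2$.
- Otherwise the earlier entries sum to at least $p/2$, so $\Lambda_p^2\ge(p/2)\sqrt{N/(2K)}$. ∎

### C.3. Proof of Theorem 2

**Part (i).** Assume $x\ne y$. Let $\xi_a$ be the $a$-th summand in (3), divided by $L\|x-y\|$. Condition on $i_a$ and apply Theorem 1. Using $\Lambda_2\le2\Lambda_1$ for the first moment, we obtain a universal $C_0$ with
$$\|\xi_a\|_k\le C_0\Lambda_k\le C_0k\qquad(k=1,2,\dots).$$

Suppose first that $u\le1$. We use the Hilbert-space Bernstein inequality (Pinelis & Sakhanenko, 1986). It states that independent centered vectors with $\mathbb E\|X_a\|^k\le k!B^k/2$ for all $k\ge2$ satisfy
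$$\mathbb P\Big(\Big\|\frac1b\sum_{a=1}^bX_a\Big\|\ge Br\Big)\le2\exp\Big(-\frac{br^2}{2+2r}\Big)\qquad(r>0).$$
The hypothesis holds for $X_a=\xi_a-\mathbb E\xi_a$ with $B=4eC_0$. For $r=5\sqrt u$, the right side is at most $2e^{-2bu}\le\delta$.

Suppose next that $u>1$, and put $H_a=u\|\xi_a\|/(2eC_0\Lambda_u)$. By (5), $\mathbb EH_a^k\le(\max\{u,k\}/2e)^k$. Since $k!\ge(k/e)^k$,
$$\mathbb Ee^{H_a}\le e^{u/(2e)}+\sum_{k\ge1}2^{-k}\le e^u.$$
Markov's inequality gives $\mathbb P(\sum_aH_a\ge2bu)\le e^{-bu}=\delta$. Outside this event, $\|b^{-1}\sum_a\xi_a\|\le4eC_0\Lambda_u$. Since $\|\mathbb E\xi_a\|\le C_0\le C_0\Lambda_u$, the claim follows.

**Part (ii).** We use two components $Lf$ and $-Lf$, so that $\mathbb EV=0$.

If $u\ge20$, take $f$ from Lemma 2 with parameter $u/20$. With probability at least $(\frac12e^{-u/2})^b>\delta$, every sample selects $Lf$ and a shift in the event of that lemma. All coordinates of $V$ in $J$ are then at least $cL\|x-y\|$. The claim follows from $\Lambda_{u/20}\ge\Lambda_u/20$.

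If $u<20$, take $f(\xi)=\|\xi\|^2/2$. Then $V$ equals $L(x-y)$ times the average of $b$ independent uniform signs. A sum of $m$ such signs has fourth moment at most $3m^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt m/2$ with probability at least $3/32>e^{-3}$.

Split the signs into $g=\min\{b,\lfloor bu/3\rfloor\}\ge1$ groups, each of size at least $b/(2g)$. With probability greater than $e^{-3g}\ge\delta$, every group satisfies this bound. The average of all signs is then at least
$$\sqrt{g/(8b)}\ge c\min\{1,\sqrt u\}.$$
Since $\Gamma\le20\min\{1,\sqrt u\}$ in this range, the proof is complete. ∎
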